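# A Sharp Symmetry Condition for Norm Convergence of Cyclic, Simultaneous and Accelerated Methods for the Multiple-Sets Split Feasibility Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Projection methods for a consistent multiple-sets split feasibility problem in Hilbert spaces may converge only weakly, and symmetry is a classical remedy. We determine how much asymmetry can be tolerated. Suppose that, on bounded sets, reflection in a solution turns a residual of at most $\varepsilon$ into one of size $O(\varepsilon\chi(\varepsilon))$, where $\chi\ge2$ is nonincreasing. This hypothesis guarantees norm convergence if and only if $\int_0^1 d\varepsilon/(\varepsilon\log^2\chi(\varepsilon))=\infty$. The test applies to the cyclic and simultaneous methods with a capped self-adaptive step size, to their half-space relaxations when each relaxed set has a Slater point, and to FISTA. On every consistent problem, FISTA converges in norm from all initial points exactly when the unaccelerated methods do. For general convex minimization, this equivalence holds for inertial parameters $\alpha>3$ and fails at $\alpha=3$: Nesterov's method need not converge in norm for a smooth convex function that is even.

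**Keywords** Multiple-sets split feasibility problem · Cyclic iteration method · Simultaneous iteration method · FISTA · Norm convergence

**Mathematics Subject Classification** 90C25 · 47J25 · 65K05

## 1 Introduction

The multiple-sets split feasibility problem (MSSFP) of Censor et al. [1] models inverse problems with convex constraints on both the unknown and its image under a linear operator. Xu [2] treated it by cyclic and simultaneous methods with a fixed step size. Wen, Peng and Tang [3] equipped these methods with the self-adaptive step size of [4, 5], which does not involve the operator norm, and also replaced the sets by half-spaces. Their theorems give weak convergence. They leave open on which problems the error actually tends to zero.

It does not always do so, by the examples of Hundal [6] and of Bauschke, Matoušková and Reich [7]. The classical positive results rest on bounded regularity [8] or on symmetry. The second group contains the theorems of Halperin [9] for subspaces, of Bruck [10] for gradient flows of even functions, and of Baillon, Bruck and Reich [11] for odd mappings. Okochi [12] and Borodin and Kopecká [13] allowed symmetry up to a factor that is fixed on bounded sets. These results do not locate the point at which growing asymmetry destroys norm convergence.

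Less is known for the accelerated method of Nesterov [14] and its proximal form FISTA [15]. Weak convergence was proved in [16] for inertial parameters $\alpha>3$, and in [17, 18] for the critical value $\alpha=3$. Norm convergence is known for the associated differential equation when $\alpha>3$ and the function is even [19], and for FISTA on affinely constrained quadratic problems [20]. It fails in general [21].

The purpose of this paper is to answer two questions. First, how asymmetric may a consistent problem be? We give a necessary and sufficient integral test (Theorem 5.1). Reflection may enlarge a residual $\varepsilon$ by the factor $\exp((\log(1/\varepsilon))^b)$ when $b\le1/2$, while every $b>1/2$ admits a counterexample. The test covers FISTA and the four schemes of [3]. For the latter we cap the step size by an arbitrary constant and require a Slater point for each relaxed set. We show that the cap cannot be omitted in general.

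Second, can acceleration create or destroy norm convergence from all initial points? For FISTA on a consistent MSSFP it cannot, and the same holds in convex composite minimization when $\alpha>3$ (Corollary 4.1). At $\alpha=3$ it can destroy it. We construct an even smooth convex function on which the gradient method always converges in norm and Nesterov's method does not (Theorem 6.1). This strengthens the conclusion of [21].

Our main tool compares the asymptotic behavior of two methods. This idea goes back to Passty [22] and Güler [23], who compared the semigroup and the proximal iteration of one operator. Here the methods need only share a residual, up to constant factors.

Section 2 contains the comparison lemma. It is applied to cyclic and simultaneous methods in Sect. 3 and to accelerated methods in Sect. 4. The integral test is proved in Sect. 5. Two limiting examples follow in Sect. 6, and Sect. 7 concludes.

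## 2 Preliminaries

All Hilbert spaces are real. We write $P_D$ for the projection onto a nonempty closed convex set $D$, and $d(\cdot,D)$ for the distance to it. From $\langle x-P_Dx,P_Dx-P_Dy\rangle\ge0$ we get

$$\langle x-P_Dx,x-y\rangle\ge d(x,D)^2-d(x,D)\,d(y,D)\quad\text{for all }x,y.\tag{1}$$

Let $C_1,\dots,C_t\subseteq H_1$ and $Q_1,\dots,Q_r\subseteq H_2$ be closed and convex, and let $A:H_1\to H_2$ be a nonzero bounded linear operator. The MSSFP asks for $x\in\bigcap_iC_i$ with $Ax\in\bigcap_jQ_j$. We always assume that it is consistent. Its solutions are the zeros of

$$R(x):=\max_{i,j}\{d(x,C_i),\,d(Ax,Q_j)\}.\tag{2}$$

The proximity functions of [2] and [1] are

$$p(x):=\frac12\sum_{j=1}^r\beta_j\,d(Ax,Q_j)^2,\qquad g(x):=p(x)+\frac12\sum_{i=1}^t\alpha_i\,d(x,C_i)^2,$$

where $\alpha_i,\beta_j>0$ and $\sum_j\beta_j=1$.

More generally, a *residual* is any lower semicontinuous convex function $R:H\to[0,\infty]$ whose zero set $\Omega$ is nonempty. Put

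$$\Omega_k:=\{x:R(x)\le2^{-k}\},\qquad k\in\mathbb Z.$$

After a translation we assume that $0\in\Omega$. Then $R(y/M)\le R(y)/M$ for $M\ge1$.

The next definition is a form of quasi-Fejér monotonicity [24] with shrinking target sets.

**Definition 2.1** Let $K\ge1$ and $N\in\mathbb Z$. A sequence $(v_k,e_k)_{k\ge N}$ in $H\times[0,\infty)$ is a *$K$-trace* if

$$\|v_{k+1}-y\|^2+e_{k+1}\le\|v_k-y\|^2+e_k\quad\text{whenever }R(y)\le2^{-k}/K,\tag{3}$$

$$\|v_N\|^2+e_N\le K,\qquad\sum_{k\ge N}d(v_k,\Omega_k)^2\le K.\tag{4}$$

A *trace* is a $K$-trace for some $K$. It *converges* if $\{v_k\}$ converges in norm, and *diverges* otherwise. The residual has *property* (N) if all its traces converge.

For example, the successive projections $v_{k+1}=P_{\Omega_{k+1}}v_k$ form a trace with $e_k=0$.

**Remark 2.1** Suppose that $2^{-c}R\le R'\le2^cR$ for an integer $c\ge0$. If $(v_k,e_k)$ is a $K$-trace of $R$, then $(v_{k+c},e_{k+c})$ is a $4^cK$-trace of $R'$. Thus residuals that agree up to constant factors have property (N) together.

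For a trace we use the notation

$$D_k(y):=\|v_k-y\|^2+e_k,\quad\Delta_k:=D_k(0)-D_{k+1}(0),\quad a_k:=d(v_k,\Omega_k),\quad\delta_k:=\|v_k-v_{k+1}\|.$$

**Lemma 2.1** *Every $K$-trace has the following properties.*

(i) *$\Delta_k\ge0$, $\sum_k\Delta_k\le K$, and for every $M\ge1$,*

$$2\langle v_k-v_{k+1},y\rangle\le KM\Delta_k\quad\text{whenever }R(y)\le M2^{-k}.\tag{5}$$

(ii) *$\sum_k\delta_k^2\le8K^2$, and $\lim_k\|v_k\|$ exists.*

(iii) *All norm cluster points of $\{v_k\}$ lie in $\Omega$, and the trace converges if and only if $\liminf_kd(v_k,\Omega)=0$.*

*Proof* (i) Take $y=0$ in (3) for the first two claims. For (5), apply (3) to $y/(KM)$ and use the identity

$$D_{k+1}(y)-D_k(y)=2\langle v_k-v_{k+1},y\rangle-\Delta_k.\tag{6}$$

(ii) By (5) with $y=P_{\Omega_k}v_k$,

$$\delta_k^2=\|v_{k+1}\|^2-\|v_k\|^2+2\langle v_k-v_{k+1},v_k\rangle\le\|v_{k+1}\|^2-\|v_k\|^2+K\Delta_k+2a_k\delta_k.$$

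Hence $\frac12\delta_k^2\le\|v_{k+1}\|^2-\|v_k\|^2+K\Delta_k+2a_k^2$. Since $\|v_k\|^2\le K$, summation gives the bound. The same inequality shows that the bounded sequence $\|v_k\|^2$ is nondecreasing up to summable errors, so it converges.

(iii) The first claim follows from $a_k\to0$ and lower semicontinuity, and it gives the "only if" part. By (i) and (ii), $\{e_k\}$ converges. For $m\ge k$, (3) yields

$$\|v_m-P_\Omega v_k\|^2\le d(v_k,\Omega)^2+e_k-e_m.$$

If the lower limit is zero, $\{v_k\}$ is therefore a Cauchy sequence. □

The comparison lemma says that a divergent trace carries along every trace that starts near one of its late terms.

**Lemma 2.2** *Let $(u_k,e_k')$ be a divergent trace, and put $\ell:=\liminf_kd(u_k,\Omega)>0$. For every $K\ge1$ there is $N_0$ such that each $K$-trace $(v_k,e_k)_{k\ge N}$ with*

$$N\ge N_0,\qquad\|v_N-u_N\|^2+e_N\le\ell^2/16$$

*diverges.*

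*Proof* Primes denote quantities belonging to $(u_k,e_k')$. Fix an integer $c\ge0$ with $2^c\ge K$, and write $j=k+c$. The point $P_{\Omega_j}u_j$ is admissible in (3). By (6),

$$D_{k+1}(u_j)-D_k(u_j)\le2\delta_ka_j'.$$

The point $P_{\Omega_{k+1}}v_{k+1}$ has residual at most $2^c2^{-j}$. Applying (5) to the trace $(u_k,e_k')$, we obtain

$$\begin{aligned}D_{k+1}(u_{j+1})-D_{k+1}(u_j)&=\|u_{j+1}\|^2-\|u_j\|^2+2\langle u_j-u_{j+1},v_{k+1}\rangle\\&\le\|u_{j+1}\|^2-\|u_j\|^2+2^cK'\Delta_j'+2\delta_j'a_{k+1}.\end{aligned}$$

Add the two inequalities and sum from $N$ onwards. The squared norms telescope, and $\|u_j\|$ converges. The sums $\sum\delta_k^2$ and $\sum a_k^2$ are at most $8K^2$, while $\sum\Delta_j'$, $\sum(a_j')^2$ and $\sum(\delta_j')^2$ are tails of fixed convergent series. The Cauchy–Schwarz inequality therefore gives

$$D_k(u_{k+c})\le D_N(u_{N+c})+\eta_N\quad(k\ge N),$$

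where $\eta_N\to0$ and $\eta_N$ does not depend on the particular $K$-trace. Moreover,

$$D_N(u_{N+c})\le\ell^2/8+2\|u_N-u_{N+c}\|^2,$$

and the last term tends to zero. For large $N$ we conclude that $\|v_k-u_{k+c}\|\le\ell/2$ for all $k\ge N$. Thus $\liminf_kd(v_k,\Omega)\ge\ell/2$, and Lemma 2.1(iii) applies. □

## 3 Norm Convergence of the Cyclic and Simultaneous Iteration Methods

In this section $R$ is given by (2). We treat the exact and relaxed methods together, in the form

$$\hat x_n=x_n-\lambda_n\nabla p_n(x_n),\qquad x_{n+1}=\sum_{i=1}^tw_{i,n}P_{C_i^n}\hat x_n,\qquad n\ge0,\tag{7}$$

where $p_n(x):=\frac12\sum_j\beta_jd(Ax,Q_j^n)^2$. We make three assumptions.

(A1) The weights are nonnegative and $\sum_iw_{i,n}=1$. There are $\underline w>0$ and an integer $J\ge1$ such that each $i$ satisfies $w_{i,n}\ge\underline w$ at least once in any $J$ consecutive iterations.

(A2) Each $C_i$ is either used exactly, so that $C_i^n=C_i$, or relaxed. In the second case $C_i=\{c_i\le0\}$, where $c_i$ is continuous, convex and negative somewhere, $\partial c_i$ is bounded on bounded sets, and

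$$C_i^n=\{x:c_i(x_n)+\langle\xi_i^n,x-x_n\rangle\le0\},\qquad\xi_i^n\in\partial c_i(x_n).$$

The same alternative holds for each $Q_j$, with $Ax_n$ in place of $x_n$.

(A3) For some $\Lambda\in(0,\infty)$ and $0<\underline\rho\le\rho_n\le\overline\rho<4$,

$$\lambda_n=\min\left\{\Lambda,\frac{\rho_np_n(x_n)}{\|\nabla p_n(x_n)\|^2}\right\}.$$

We also allow $\Lambda=\infty$ when $t=1$, $C_1$ is used exactly and $x_0\in C_1$.

Since $\|\nabla p_n\|^2\le2\|A\|^2p_n$, we have $\lambda_n\ge\underline\lambda:=\min\{\Lambda,\underline\rho/(2\|A\|^2)\}$. By (1) and consistency, $\nabla p_n(x_n)=0$ only if $p_n(x_n)=0$. In that case the step size is irrelevant, and we set $\lambda_n=\underline\lambda$.

**Theorem 3.1** *Assume that the MSSFP is consistent and that* (A1)–(A3) *hold.*

(i) *If $R$ has property* (N), *every sequence generated by* (7) *converges in norm to a solution.*

(ii) *Otherwise, there is an initial point from which* (7) *does not converge in norm.*

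*Proof* Put $\pi_n=\sqrt{2p_n(x_n)}$ and $\nu=2-\overline\rho/2$, and let $y\in H_1$ be arbitrary. Since $Q_j\subseteq Q_j^n$, (1) gives $\langle\nabla p_n(x_n),x_n-y\rangle\ge\pi_n^2-\pi_nR(y)$. Hence

$$\begin{aligned}\|\hat x_n-y\|^2&\le\|x_n-y\|^2-\nu\lambda_n\pi_n^2+2\lambda_n\pi_nR(y)\\&\le\|x_n-y\|^2-\frac\nu2\lambda_n\pi_n^2+\frac{2\lambda_n}\nu R(y)^2.\end{aligned}$$

Similarly, $\|P_{C_i^n}\hat x_n-y\|^2\le\|\hat x_n-y\|^2-\frac12d(\hat x_n,C_i^n)^2+2R(y)^2$. By convexity of the squared norm,

$$\|x_{n+1}-y\|^2\le\|x_n-y\|^2-\frac12q_n+\Big(2+\frac{2\lambda_n}\nu\Big)R(y)^2,\tag{8}$$

where $q_n:=\nu\lambda_n\pi_n^2+\sum_iw_{i,n}d(\hat x_n,C_i^n)^2$. In particular, $\{x_n\}$ is Fejér monotone with respect to $\Omega$, and $\|x_n\|\le\|x_0\|$. All constants below are uniform for $x_0$ in a bounded set.

There is $\kappa\ge1$ with

$$d(x_n,C_i)\le\kappa\,d(x_n,C_i^n),\qquad d(Ax_n,Q_j)\le\kappa\,d(Ax_n,Q_j^n).\tag{9}$$

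Indeed, suppose that $C_i$ is relaxed and $c_i(\bar x)<0<c_i(x_n)$. Then $d(x_n,C_i^n)=c_i(x_n)/\|\xi_i^n\|$, whereas convexity on the segment $[\bar x,x_n]$ gives $d(x_n,C_i)\le c_i(x_n)\|x_n-\bar x\|/|c_i(\bar x)|$. The sets $Q_j$ are handled in the same way.

By (9), $d(Ax_n,Q_j)^2\le\kappa^2\pi_n^2/\beta_j$, and $\pi_n^2\le q_n/(\nu\underline\lambda)$. Given $i$, choose $l\in[n,n+J)$ with $w_{i,l}\ge\underline w$. Then

$$d(x_n,C_i)\le\|x_n-x_l\|+\kappa\|x_l-\hat x_l\|+\kappa\sqrt{q_l/\underline w}.$$

Also, $\|\hat x_m-x_m\|^2\le2q_m/\nu$ and $\|x_{m+1}-\hat x_m\|^2\le q_m$ for every $m$. Thus $R(x_n)^2$ is at most a constant multiple of $q_n+\dots+q_{n+J-1}$. If $\Lambda<\infty$, summing (8) gives constants $M,b>0$ and numbers $b_n\ge b$ such that

$$\|x_{n+J}-y\|^2\le\|x_n-y\|^2-b_n\big(R(x_n)^2-M^2R(y)^2\big).\tag{10}$$

If $\Lambda=\infty$, then $t=1$ and $x_n\in C_1$, so $R(x_n)$ is at most a constant multiple of $\pi_n$. Since $2\le2\lambda_n/\underline\lambda$, (8) again gives (10), now with $J=1$ and $b_n$ proportional to $\lambda_n$.

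Taking $y=0$ in (10) shows that $R(x_{nJ})\to0$. Choose $N$ with $x_0\in\Omega_N$. For $k\ge N$, let $n_k$ be the least nonnegative multiple of $J$ with $x_{n_k}\in\Omega_k$, and put $v_k=x_{n_k}$ and $e_k=0$. At multiples $n<n_{k+1}$ of $J$ we have $R(x_n)>2^{-k-1}$. By (10), $(v_k,e_k)$ is a $K$-trace with $v_N=x_0$ for any $K\ge\max\{1,2M,\|x_0\|^2\}$.

(i) The trace converges to a point of $\Omega$. By Fejér monotonicity, so does $\{x_n\}$.

(ii) Let $(u_k,e_k')$ be a divergent trace, and take $x_0=P_{\Omega_N}u_N$. If $\Lambda=\infty$, take instead $x_0=P_{C_1}P_{\Omega_{N+c}}u_{N+c}$ with a fixed integer $c$ such that $2^c\ge1+\|A\|$. In both cases $x_0\in\Omega_N$ and $\|x_0-u_N\|\to0$ as $N\to\infty$. These points are bounded, so one $K$ serves for all of them. By Lemma 2.2, $\{v_k\}$ diverges for large $N$, and hence so does $\{x_n\}$. □

**Remark 3.1** Cyclic weights and constant positive weights give the four schemes of [3] with a cap on the step size. The cap is arbitrary, so no knowledge of $\|A\|$ is needed. Taking $\rho_n=2\Lambda\|A\|^2$ gives every constant step size $\Lambda<2/\|A\|^2$. The Slater points in (A2) concern the sets one at a time and say nothing about their intersection.

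## 4 Norm Convergence of the Accelerated Iteration Methods

Let $F=f+\varphi$, where $f:H\to\mathbb R$ is convex with an $L$-Lipschitz gradient and $\varphi$ is proper, lower semicontinuous and convex. We assume that $F$ attains its minimum, and we normalize this minimum to be zero. Given $\tau_n\ge1$ and $x_0\in\operatorname{dom}F$, put $x_{-1}=x_0$, $\tau_{-1}=\tau_0$ and

$$\hat x_n=x_n+\frac{\tau_{n-1}-1}{\tau_n}(x_n-x_{n-1}),\qquad x_{n+1}=\operatorname{prox}_{s_n\varphi}\big(\hat x_n-s_n\nabla f(\hat x_n)\big).\tag{11}$$

The step size is either a constant in $(0,1/L]$ or is found by the backtracking rule of [15], which does not require $L$. In both cases $\overline s\ge s_0\ge s_1\ge\dots\ge\underline s>0$, with bounds independent of $x_0$. By [15, Lemma 2.3],

$$2s_nF(x_{n+1})+\|x_{n+1}-w\|^2\le2s_nF(w)+\|\hat x_n-w\|^2\quad\text{for all }w\in H.\tag{12}$$

The choice $\tau_n\equiv1$ is the unaccelerated forward–backward method. *FISTA* is the choice $\tau_0=1$, $\tau_n^2-\tau_n=\tau_{n-1}^2$. The *method with parameter $\alpha$* has $\tau_n=1+n/(\alpha-1)$.

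The first two energy estimates in the next proof are of a standard kind [16, 25], and the gain from convexity of a root of $F$ is known from [26]. Our task is to extract a trace from them.

**Theorem 4.1** *Let $\gamma\in\{1,2\}$, and assume that $R:=F^{1/\gamma}$ is convex. Suppose that, for some $\theta\in(0,1]$,*

$$\tau_n^2(1-1/\tau_n)^\gamma\le\tau_{n-1}^2-\theta\tau_n,\qquad n\ge1.\tag{13}$$

*Then* (11) *converges in norm for every $x_0\in\operatorname{dom}F$ if and only if $R$ has property* (N). *In that case the limits minimize $F$.*

*Proof* Inequality (13) also holds for $n=0$. It implies $(\tau_n-1)^2\le\tau_{n-1}^2$, and hence

$$\tau_n\le2\tau_{n-1},\qquad\tau_n^2-\tau_{n-1}^2\le2\tau_n.\tag{14}$$

With $s_{-1}=\overline s$, define

$$z_n=x_n+(\tau_{n-1}-1)(x_n-x_{n-1}),\qquad\Phi_n=2s_{n-1}F(x_n),\qquad\Psi(y)=2\overline sF(y),$$

$$W_n=\Phi_n+\|x_n-x_{n-1}\|^2,\qquad V_n=\tau_{n-1}^2W_n.$$

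First take $w=(1-1/\tau_n)x_n+y/\tau_n$ in (12). Then $\tau_n(x_{n+1}-w)=z_{n+1}-y$ and $\tau_n(\hat x_n-w)=z_n-y$. By convexity of $R$, the number $2s_n\tau_n^2F(w)$ is at most

$$(\tau_n^2-\tau_n)\Phi_n+\tau_n\Psi(y)\quad(\gamma=1),\qquad\big((\tau_n-1)\sqrt{\Phi_n}+\sqrt{\Psi(y)}\big)^2\quad(\gamma=2).$$

Using $2\sqrt{\Phi_n\Psi(y)}\le\frac\theta2\Phi_n+\frac2\theta\Psi(y)$ and (13), we obtain in both cases

$$\tau_n^2\Phi_{n+1}+\|z_{n+1}-y\|^2\le\tau_{n-1}^2\Phi_n+\|z_n-y\|^2-\frac\theta2\tau_n\Phi_n+\frac3\theta\tau_n\Psi(y).\tag{15}$$

Next take $w=x_n$ in (12). With (14), this gives

$$V_{n+1}\le\tau_n^2\Phi_n+(\tau_{n-1}-1)^2\|x_n-x_{n-1}\|^2\le V_n+2\tau_n\Phi_n-\frac{\tau_n}2\|x_n-x_{n-1}\|^2.\tag{16}$$

Let $E_n(y)=\|z_n-y\|^2+\tau_{n-1}^2\Phi_n+\frac\theta8V_n$. By (15) and (16),

$$E_{n+1}(y)\le E_n(y)-\tau_n\Big(\frac\theta{16}W_n-\frac3\theta\Psi(y)\Big).\tag{17}$$

In particular, $\sum_n\tau_nW_n\le16E_0(0)/\theta$.

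Put $\omega_k=2\underline s\,2^{-\gamma k}$, and choose $N$ with $W_0\le\omega_N$. For $k\ge N$, let $n_k$ be the first $n$ with $W_n\le\omega_k$. Then $n_N=0$ and $x_{n_k}\in\Omega_k$. Define

$$v_k=z_{n_k},\qquad e_k=\tau_{n_k-1}^2\Phi_{n_k}+\frac\theta8V_{n_k}.$$

For $n<n_{k+1}$ we have $W_n>\omega_{k+1}$. Thus (17) gives the inequality in (3) whenever $\Psi(y)\le\theta^2\omega_{k+1}/48$. This proves (3) with a constant depending only on $\theta$ and $\overline s/\underline s$.

To prove (4), note that $e_k\le2V_{n_k}$ and

$$d(v_k,\Omega_k)^2\le\|z_{n_k}-x_{n_k}\|^2\le V_{n_k}.$$

By (14), $\tau_{m-1}^2\le\tau_0^2+2\sum_{n<m}\tau_n$. Moreover, $n<n_k$ implies $\omega_k<W_n$, and the sum of all $\omega_k$ below $W_n$ is at most $2W_n$. Exchanging the order of summation yields

$$\sum_{k\ge N}V_{n_k}\le\sum_{k\ge N}\omega_k\Big(\tau_0^2+2\sum_{n<n_k}\tau_n\Big)\le2\tau_0^2\omega_N+4\sum_n\tau_nW_n.\tag{18}$$

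So $(v_k,e_k)$ is a $K$-trace with $v_N=x_0$ and $e_N\le2\tau_0^2\omega_N$. The constant $K$ is uniform when $N\ge0$ and $x_0$ ranges over a bounded set. By (18), $e_k\to0$ and $\|v_k-x_{n_k}\|\to0$.

Suppose that (N) holds. Then $v_k\to y\in\Omega$, so $E_{n_k}(y)\to0$. By (17), $E_n(y)$ is nonincreasing and therefore tends to zero. Hence $z_n\to y$ and $\|z_n-x_n\|^2\le V_n\to0$, which gives $x_n\to y$.

Conversely, let $(u_k,e_k')$ be a divergent trace. Fix an integer $c$ with $2^{\gamma c}\ge\overline s/\underline s$, and take $x_0=P_{\Omega_{N+c}}u_{N+c}$. Then $W_0\le\omega_N$, and $\|v_N-u_N\|^2+e_N\to0$ as $N\to\infty$. By Lemma 2.2, $\{v_k\}$ diverges for large $N$. So do $\{x_{n_k}\}$ and $\{x_n\}$. □

**Corollary 4.1** (i) *For any $F$ as above and any $\alpha>3$, the method with parameter $\alpha$ converges in norm from every point of $\operatorname{dom}F$ if and only if the forward–backward method does.*

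(ii) *For a consistent MSSFP, let $f=g$ and $\varphi=0$. Alternatively, if $t=1$, let $f=p$ and let $\varphi$ be the indicator function of $C_1$. Use FISTA or the method with a parameter $\alpha>2$. Then* (11) *converges in norm from every point of $\operatorname{dom}F$ if and only if the residual* (2) *has property* (N). *This is also equivalent to norm convergence of any one scheme of Theorem 3.1 from all its initial points.*

*Proof* (i) Condition (13) with $\gamma=1$ holds with $\theta=(\alpha-3)/(\alpha-1)$. It also holds for $\tau_n\equiv1$.

(ii) On its convex domain, $\sqrt F$ is a weighted Euclidean norm of nonnegative convex functions, so it is convex. Condition (13) with $\gamma=2$ holds with $\theta=(\alpha-2)/(\alpha-1)$. For FISTA it holds with $\theta=1/3$, since $(\tau_n-1)^2=\tau_{n-1}^2-(\tau_n-1)$ and $\tau_n>3/2$ for $n\ge1$.

It remains to see that $\sqrt F$ has property (N) exactly when (2) has it. For $F=g$, use Remark 2.1. In the other case, the iteration $x_{n+1}=P_{C_1}(x_n-\|A\|^{-2}\nabla p(x_n))$ enters $C_1$ after one step and is covered by both Theorems 3.1 and 4.1. □

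## 5 A Sharp Symmetry Condition

Throughout this section, $\chi:(0,1]\to[2,\infty)$ is nonincreasing.

**Definition 5.1** A residual $R$ is *$\chi$-symmetric* if there is $z\in\Omega$ such that, for every bounded set $B$ and some constant $M_B$,

$$R(2z-x)\le M_B\,\varepsilon\chi(\varepsilon)\quad\text{whenever }x\in B,\ 0<\varepsilon\le1,\ R(x)\le\varepsilon.$$

It is *$\chi$-balanced* if the following holds. Whenever $\{x_k\}$ is bounded and $R(x_k)\le\varepsilon_k\to0$ with $\varepsilon_k\in(0,1]$, there are $\mu\in(0,1)$ and a bounded sequence $\{y_k\}$ such that

$$R(y_k)=O(\varepsilon_k\chi(\varepsilon_k)),\qquad d(\mu x_k+(1-\mu)y_k,\Omega)\to0.$$

A $\chi$-symmetric residual is $\chi$-balanced: take $y_k=2z-x_k$ and $\mu=1/2$. The classical hypotheses all give balanced residuals with $\chi\equiv2$. Bounded regularity corresponds to $y_k=x_k$. If $R(-cx)\le R(x)$ on each bounded set for some $c>0$, one takes $y_k=-cx_k$ and $\mu=c/(1+c)$. This includes subspaces and symmetric sets.

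**Theorem 5.1** *Consider the condition*

$$\int_0^1\frac{d\varepsilon}{\varepsilon\log^2\chi(\varepsilon)}=\infty.\tag{19}$$

(i) *If* (19) *holds, every $\chi$-balanced residual has property* (N). *In particular, on a consistent MSSFP with a $\chi$-balanced residual* (2), *all methods of Theorem 3.1 and Corollary 4.1*(ii) *converge in norm.*

(ii) *If* (19) *fails, there is a consistent problem with $t=r=1$, $A=I$, a hyperplane $C_1$ and a closed convex cone $Q_1$ whose residual is $\chi$-symmetric and lacks property* (N). *Each of those methods then fails to converge in norm from some initial point.*

*Proof* For $k\ge0$, put $m_k=\lceil\log_2\chi(2^{-k})\rceil$. This is a nondecreasing sequence of positive integers. By monotonicity, (19) is equivalent to $\sum_km_k^{-2}=\infty$.

(i) Let $(v_k,e_k)_{k\ge N}$ be a $K$-trace. Discarding initial terms, we may assume that $N\ge0$. We first find a subsequence along which

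$$k-m_k\to\infty,\qquad\|v_k-v_{k-m_k}\|\to0.\tag{20}$$

The sets $I_i=\{k\ge N:2^i\le m_k<2^{i+1}\}$, $i\ge0$, are intervals of integers. Remove the first $2^{i+1}$ elements of each $I_i$, or all of them if there are fewer, and let $S$ be the union of what remains. The removed indices contribute at most $\sum_i2^{i+1}4^{-i}<\infty$ to $\sum m_k^{-2}$. Hence $\sum_{k\in S}m_k^{-2}=\infty$.

If $k\in S\cap I_i$, then $k-m_k\in I_i$. Thus a bound on $k-m_k$ bounds $i$ and then $k$, so $k-m_k\to\infty$ along $S$. Each $j\in I_i$ belongs to at most $2^{i+1}$ of the intervals $[k-m_k,k)$ with $k\in S$. Therefore

$$\sum_{k\in S}\frac{\|v_k-v_{k-m_k}\|^2}{m_k^2}\le\sum_{k\in S}\frac1{m_k}\sum_{j=k-m_k}^{k-1}\delta_j^2\le2\sum_j\delta_j^2<\infty.$$

This gives a subsequence satisfying (20).

Apply Definition 5.1 to $x_k=P_{\Omega_k}v_k$ and $\varepsilon_k=2^{-k}$. We obtain $M\ge1$, $\mu\in(0,1)$, a bounded sequence $\{y_k\}$ and points $c_k\in\Omega$ with

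$$R(y_k)\le M2^{-(k-m_k)},\qquad\|\mu v_k+(1-\mu)y_k-c_k\|\to0.\tag{21}$$

Refine the subsequence so that $v_k\rightharpoonup v$ and $y_k\rightharpoonup y$. Limits are now taken along it. Let $T_n=\frac12KM\sum_{j\ge n}\Delta_j$, which tends to zero.

For $N\le n\le k-m_k$, summing (5) gives $\langle v_n-v_{k-m_k},y_k\rangle\le T_n$. With (20), we get for each fixed $n$

$$\limsup_k\langle v-v_k,y_k\rangle\le\langle v-v_n,y\rangle+T_n.$$

Letting $n\to\infty$ along the subsequence shows that the left side is nonpositive. Since $c_k\in\Omega$, (5) also gives $\langle v_k-v_l,c_k\rangle\le T_k$ for all $l\ge k$, and hence $\langle v_k-v,c_k\rangle\le T_k$. By (21),

$$\mu\|v_k-v\|^2=\langle v_k-v,c_k\rangle+(1-\mu)\langle v-v_k,y_k\rangle+o(1)\le o(1).$$

So $v$ is a norm cluster point, and the trace converges by Lemma 2.1(iii).

(ii) Now $\sum m_k^{-2}<\infty$. Let $\kappa_i$ be the number of indices $k\ge0$ with $m_k<10\cdot2^i$. Exchanging sums shows that $\sum_i\kappa_i4^{-i}<\infty$.

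Starting at $k_0=\kappa_0$, lay down consecutive blocks of integers: for $i=0,1,\dots$ in turn, take $1+\lfloor\kappa_{i+1}2^{-i}\rfloor$ blocks of length $2^i$. Denote the $n$th block by $[k_n,k_{n+1})$ and its length by $L_n$. Blocks of length $2^i$ start no earlier than $\kappa_i$, so

$$L_n\le L_{n+1}\le2L_n,\qquad m_{k_n}\ge10L_n,\qquad\sum_n1/L_n<\infty.\tag{22}$$

Write $L(k)$ for the length of the block containing $k$.

Let $\{\mathbf e_n\}_{n\ge1}$ be the standard basis of $\ell^2$. We place points on the curve of Hundal [6]:

$$u_k=\cos\frac{\pi(k-k_n)}{2L_n}\,\mathbf e_n+\sin\frac{\pi(k-k_n)}{2L_n}\,\mathbf e_{n+1},\qquad k_n\le k\le k_{n+1},\ n\ge1.\tag{23}$$

Then $\|u_k-u_{k+1}\|\le2/L(k)$. For $k\ge k_1$, put $\xi_k=2^{-k}L(k)^2(u_k-u_{k+1})$, and define

$$h(x)=\max\Big\{\sup_{k\ge k_1}\langle\xi_k,x\rangle,\ \sup_{n\ge1}2^{-k_{n+1}}|\langle\mathbf e_n,x\rangle|\Big\}.$$

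For $k$ in block $n\ge1$,

$$\|\xi_k\|\le2L_n2^{-k_n}\le4L_{n-1}2^{-L_{n-1}}2^{-k_{n-1}}\le2\cdot2^{-k_{n-1}}.\tag{24}$$

Thus $h$ is sublinear and 2-Lipschitz, and it vanishes only at $0$.

*Symmetry.* Let $\|x\|\le1$ and $h(x)\le\varepsilon\le1$, and let $k$ lie in block $n\ge1$. If $\varepsilon\ge2^{-k_{n-1}}$, then $|\langle\xi_k,x\rangle|\le2\varepsilon$ by (24). Suppose that $\varepsilon<2^{-k_{n-1}}$. The coordinates $n$ and $n+1$ of $x$ have modulus at most $2^{k_{n+2}}\varepsilon$, so (22) and (24) give

$$|\langle\xi_k,x\rangle|\le4L_n2^{3L_n}\varepsilon\le2^{5L_n}\varepsilon\le2^{m_{k_{n-1}}}\varepsilon\le2\varepsilon\chi(\varepsilon).$$

Hence $h(-x)\le2\varepsilon\chi(\varepsilon)$. By homogeneity, $h$ is $\chi$-symmetric about $0$.

*A divergent trace.* The numbers $\langle u_j,u_k\rangle$ are nondecreasing in $j$ for $j\le k$. So $\langle\xi_j,u_k\rangle\le0$ for $j<k$. For $j\ge k$,

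$$\langle u_j-u_{j+1},u_k\rangle=\frac12\|u_j-u_{j+1}\|^2+\langle u_j-u_{j+1},u_k-u_j\rangle\le\frac{4(j-k+1)}{L(j)L(k)}.$$

If $j$ lies in the block of $k$ or the next one, then $L(j)\le2L(k)$. Otherwise the block preceding that of $j$ lies between $k$ and $j$, and $L(j)\le2(j-k)$. In both cases

$$\langle\xi_j,u_k\rangle\le8(j-k+1)^22^{-j}\le18\cdot2^{-k}.$$

Also, $\langle\mathbf e_n,u_k\rangle=0$ for $k\ge k_{n+1}$. Therefore $v_k:=u_k/18$ satisfies $h(v_k)\le2^{-k}$. If $h(y)\le2^{-k}$, then

$$\|v_{k+1}-y\|^2-\|v_k-y\|^2=\tfrac19\langle u_k-u_{k+1},y\rangle\le L(k)^{-2}.$$

By (22), $e_k:=\sum_{j\ge k}L(j)^{-2}$ is finite. So $(v_k,e_k)$ is a trace of $h$. It diverges, since it passes through every $\mathbf e_n/18$.

*The problem.* In $H_1=H_2=\ell^2\times\mathbb R$, take $A=I$, $C_1=\ell^2\times\{0\}$ and $Q_1=\{(x,\zeta):h(x)\le\zeta\}$. As $h$ is 2-Lipschitz,

$$R(x,\zeta)\le h(x)+|\zeta|\le5R(x,\zeta).$$

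The middle function is $\chi$-symmetric and has the divergent trace $((v_k,0),e_k)$. Hence $R$ is $\chi$-symmetric, and it lacks (N) by Remark 2.1. □

**Remark 5.1** For $\chi(\varepsilon)=2\exp((\log(1/\varepsilon))^b)$ with $b>0$, condition (19) holds exactly when $b\le1/2$. Thus every power of $\log(1/\varepsilon)$ is an admissible asymmetry, and no positive power of $1/\varepsilon$ is.

**Remark 5.2** A trajectory of $\dot x\in-\partial R(x)$ starting in $\operatorname{dom}R$ satisfies $\frac12\frac{d}{ds}\|x(s)-y\|^2\le R(y)-R(x(s))$. Its first entry points into the sets $\Omega_k$ therefore form a trace, and the end of the proof of Theorem 3.1 applies. So (19) is also the exact limit for extending Bruck's theorem [10] to $\chi$-symmetric functions.

## 6 Two Limiting Examples

First we show that Corollary 4.1(i) fails at the critical parameter.

**Theorem 6.1** *Let $\{\tau_n\}$ be the FISTA sequence, or let $\tau_n=1+n/2$. There are an even convex function $f$ with a 1-Lipschitz gradient on a separable Hilbert space and an initial point such that* (11), *with $\varphi=0$ and $s_n=1$, converges weakly but not in norm. On the same function, the gradient method and every method with parameter $\alpha>3$ converge in norm from all initial points.*

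*Proof* The last claim follows from Theorems 4.1 and 5.1(i), applied to the even residual $f-f(0)$.

Put $\vartheta_n=(\tau_{n-1}-1)/\tau_n$. For both sequences,

$$\vartheta_{n+1}-\vartheta_n=3n^{-2}+O(n^{-3}\log n),\qquad1-\vartheta_n=3n^{-1}+O(n^{-2}\log n).\tag{25}$$

For $\tau_n=1+n/2$ this is immediate. For FISTA it follows from $\tau_n-\tau_{n-1}=\frac12+O(1/n)$ and $\vartheta_n=\sqrt{1-1/\tau_n}-1/\tau_n$.

*Step 1: the trajectory.* Let $U(s)\in L^2(\mathbb R)$ be the normalized function $\zeta\mapsto e^{-100(\zeta-s)^2}$. Then

$$\langle U(s),U(s')\rangle=c(s-s'),\qquad c(u):=e^{-50u^2}.$$

Each derivative of $U$ has constant norm, and $U(s)\rightharpoonup0$ as $s\to\infty$. Put

$$Y(s)=(1+e^{-s/2})U(s),\qquad X(\tau)=Y(\log\tau),\qquad x_n=X(n),$$

$$\xi_{n+1}=x_n+\vartheta_n(x_n-x_{n-1})-x_{n+1}.$$

Thus $x_n\rightharpoonup0$ and $\|x_n\|\to1$. We want $\xi_n$ to be a subgradient at $x_n$ of an even convex function.

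Let $G(\tau)=-X''(\tau)-3X'(\tau)/\tau$. With the derivatives of $Y$ evaluated at $\log\tau$,

$$G(\tau)=-\tau^{-2}(Y''+2Y'),\qquad G'(\tau)=\tau^{-3}(4Y'-Y''').$$

Since $\|X^{(j)}(\tau)\|=O(\tau^{-j})$, Taylor's formula and (25) give, in norm,

$$\xi_n=G(n)+O(n^{-3}\log n),\qquad\xi_{n+1}-\xi_n=G'(n)+O(n^{-4}\log n).\tag{26}$$

Write $a(s)=1+e^{-s/2}$. From $\langle U',U\rangle=\langle U''',U\rangle=0$ and $\langle U'',U\rangle=-100$, we get

$$\langle4Y'-Y''',Y\rangle=a(304a'-a''')=(304-\tfrac14)aa'.$$

So $\langle\xi_n-\xi_{n+1},x_n\rangle$ is asymptotic to a positive multiple of $n^{-7/2}$. Consequently,

$$b_n:=\sum_{m\ge n}\langle\xi_m-\xi_{m+1},x_m\rangle$$

is asymptotic to a positive multiple of $n^{-5/2}$.

*Step 2: convex interpolation.* We claim that, for some $n_0\ge2$,

$$|\langle\xi_m,x_n\rangle|-b_m\le\langle\xi_n,x_n\rangle-b_n\qquad(m,n>n_0).\tag{27}$$

Below, $o(1)$ is uniform as the smaller index tends to infinity. The functions $e^{-2u}c^{(j)}(u)$ are bounded, so

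$$n^2\langle G(m),x_n\rangle=q(\log(m/n))+o(1),$$

where

$$q(u)=-e^{-2u}\big(c''(u)+2c'(u)\big)=100(1+2u-100u^2)e^{-2u-50u^2}.$$

In particular, the right side of (27) equals $n^{-2}(100+o(1))$.

For $u\ne0$ we have $|q(u)|<100$. Indeed, with $w=2u+50u^2$,

$$1+2u-100u^2<1+w\le e^w,\qquad100u^2-2u-1<ew\le e^w.$$

The second strict inequality holds because $(50e-100)u^2+(2e+2)u+1$ has negative discriminant. Also, $q(u)\to0$ as $|u|\to\infty$.

Choose $u_0>0$ so that $q$ and $c''''-4c''$ are positive on $[-u_0,u_0]$. Suppose first that $|\log(m/n)|>u_0$. By (26), $\|\xi_m-G(m)\|\,\|x_n\|\le b_m$ for large $m$. The left side of (27) is then at most

$$n^{-2}\Big(\sup_{|u|\ge u_0}|q(u)|+o(1)\Big).$$

The supremum is less than 100, so (27) holds for large indices.

Now suppose that $|\log(m/n)|\le u_0$. For large indices, $\langle\xi_m,x_n\rangle>0$. For $j,l$ between $m$ and $n$, (26) gives

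$$j^3l\,\langle\xi_{j+1}-\xi_j,x_{l+1}-x_l\rangle=(c''''-4c'')(\log(j/l))+o(1)>0.$$

By the definition of $b_j$, the increment of $j\mapsto\langle\xi_j,x_n\rangle-b_j$ from $j$ to $j+1$ is $\langle\xi_{j+1}-\xi_j,x_n-x_j\rangle$. In this range it is therefore nonnegative for $j<n$ and nonpositive for $j\ge n$. This proves (27).

The function

$$\psi(x)=\sup_{m>n_0}\big(|\langle\xi_m,x\rangle|-b_m\big)$$

is even, convex, Lipschitz and nonnegative. By (27), $\xi_n\in\partial\psi(x_n)$ for $n>n_0$.

*Step 3: starting from rest.* Define real numbers by $\sigma_{-1}=\sigma_0$ and

$$\sigma_{n+1}=\sigma_n+\vartheta_n(\sigma_n-\sigma_{n-1})-\begin{cases}1,&0\le n<n_0,\\0,&n\ge n_0.\end{cases}$$

They decrease strictly for $n\ge0$, and their differences are $O(n^{-3})$ by (25). Choose $\sigma_0$ so that $\sigma_n\downarrow0$.

Put $\xi=(x_{n_0}-x_{n_0-1})/(\sigma_{n_0}-\sigma_{n_0-1})$, and redefine $x_n=x_{n_0}+(\sigma_n-\sigma_{n_0})\xi$ for $-1\le n\le n_0$. This leaves $x_{n_0-1}$ and $x_{n_0}$ unchanged. For $B>0$, define on $L^2(\mathbb R)\times\mathbb R$

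$$\tilde x_n=(x_n,B\sigma_n),\qquad\tilde\psi(x,\zeta)=\max\Big\{\psi(x),\ |\langle\xi,x\rangle+B\zeta|-B^2\frac{\sigma_{n_0}+\sigma_{n_0+1}}2\Big\}.$$

Take $B$ large. At $\tilde x_n$ with $n\le n_0$, the second entry is the larger one and the expression inside the modulus is positive. So $(\xi,B)\in\partial\tilde\psi(\tilde x_n)$. For $n>n_0$, the second entry is negative, so $(\xi_n,0)\in\partial\tilde\psi(\tilde x_n)$. It follows that

$$\tilde x_n+\vartheta_n(\tilde x_n-\tilde x_{n-1})-\tilde x_{n+1}\in\partial\tilde\psi(\tilde x_{n+1})\qquad(n\ge0).$$

Let $f$ be the Moreau envelope of $\tilde\psi$. It is even and convex, its gradient is 1-Lipschitz, and $I-\nabla f=\operatorname{prox}_{\tilde\psi}$. Hence $\{\tilde x_n\}$ is generated by (11). It tends weakly to $0$, and its norm tends to $1$. □

Second, we show that the cap in (A3) is needed. Without it, the self-adaptive step size can lose the norm convergence that a fixed step size provides.

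**Theorem 6.2** *There is a consistent MSSFP with four subspaces $C_i$, one closed convex cone $Q_1$ and a residual satisfying $R(-x)\le MR(x)$ for a constant $M$, on which the following holds. The cyclic method and the equal-weight simultaneous method, with exact projections, $\rho_n=2$ and no cap, both fail to converge in norm from some initial point.*

*Proof* Use the points (23) with $k_1=0$ and $L_n=2^n$, and put $\phi_n=\pi/(2L_n)$. For $k$ in block $n$, let $\eta_k$ be the unit vector in $\operatorname{span}\{\mathbf e_n,\mathbf e_{n+1}\}$ with $\eta_k\perp u_{k+1}$ and $\langle\eta_k,u_k\rangle>0$. Then $\langle\eta_j,u_k\rangle\le0$ for $j<k$. Choose positive numbers such that, for $k$ in block $n$,

$$\varepsilon_k\le2^{-n-1},\qquad\varepsilon_{k+1}\le\tfrac12\varepsilon_k\sin(\phi_n/2).$$

Let $h=\sup_k\varepsilon_k\langle\eta_k,\cdot\rangle$, and let $D\mathbf e_n=2^{-n}\mathbf e_n$. Take $H_1=\ell^2\times\ell^2$, $H_2=\ell^2\times\mathbb R$, $A(x,w)=(x,0)$ and

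$$C_1=\{(x,Dx)\},\quad C_3=\{(x,-Dx)\},\quad C_2=C_4=\ell^2\times\{0\},\quad Q_1=\{(x,\zeta):h(x)\le\zeta\}.$$

We have $d(A(x,w),Q_1)\le h(x)\le\|Dx\|$, and $\|Dx\|$ is at most a constant multiple of the even function $\max_id((x,w),C_i)$. This proves the claim on $R$.

Let $S_k$ be the cone generated by $u_k$ and $u_k+u_{k+1}$, with $k$ in block $n$. For $0\ne x\in S_k$, put $c=\langle\eta_k,x\rangle$, so that $c\ge\|x\|\sin(\phi_n/2)$. The projection of $(x,0)$ onto the half-space $\{(y,\zeta):\varepsilon_k\langle\eta_k,y\rangle\le\zeta\}$ is

$$(x',\zeta')=(x-\varepsilon_k\zeta'\eta_k,\zeta'),\qquad\zeta'=\frac{\varepsilon_kc}{1+\varepsilon_k^2}.$$

The point $x'$ lies in the cone generated by $u_k$ and $u_{k+1}$, and $\|x'\|\le\|x\|$. So $\langle\eta_j,x'\rangle\le0$ for $j<k$, and $\varepsilon_j\langle\eta_j,x'\rangle\le\varepsilon_kc/2\le\zeta'$ for $j>k$. Hence $(x',\zeta')$ belongs to $Q_1$ and equals $P_{Q_1}(x,0)$.

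It follows that $\nabla p=(\varepsilon_k\zeta'\eta_k,0)$ and $2p=(1+\varepsilon_k^2)(\zeta')^2$. The uncapped gradient step therefore replaces $x$ by $x-c\eta_k$. This is a positive multiple of $u_{k+1}$ with norm at least $\|x\|\cos\phi_n$.

Start from $(\mathbf e_1,0)$, and let $T=(I+D^2)^{-1}$. In the cyclic method, the projections multiply the first component alternately by $T$ and $I$. In the simultaneous method they multiply it by $(I+T)/2$, and the second component stays zero. Each of these operators fixes the direction of $\mathbf e_{n+1}$. In the $n$th quadrant it turns vectors towards $\mathbf e_{n+1}$ by an angle of at most $4^{-n}/2\le\phi_n/2$, and divides their norms by at most $1+4^{-n}$.

By induction, the first component of the $k$th iterate lies in $S_k$, so it tends weakly to $0$. Its norm is at least

$$\prod_{n\ge1}\Big(\frac{\cos\phi_n}{1+4^{-n}}\Big)^{2^n}>0.$$

This completes the proof. □

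## 7 Conclusions

The integral test (19) gives the exact amount of asymmetry under which norm convergence is guaranteed for a consistent MSSFP. It is the same for the cyclic and simultaneous methods under (A1)–(A3) and for FISTA. On any given consistent problem, FISTA converges in norm from all initial points exactly when these unaccelerated methods do. Two limits were established: an uncapped self-adaptive step size can destroy norm convergence, and so can the critical inertial parameter on a general even convex function. We have not determined whether the range $\alpha>2$ in Corollary 4.1(ii) is the largest possible.

## References

1. Censor, Y., Elfving, T., Kopf, N., Bortfeld, T.: The multiple-sets split feasibility problem and its applications for inverse problems. Inverse Probl. **21**, 2071–2084 (2005)
2. Xu, H.K.: A variable Krasnosel'skii–Mann algorithm and the multiple-set split feasibility problem. Inverse Probl. **22**, 2021–2034 (2006)
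3. Wen, M., Peng, J., Tang, Y.: A cyclic and simultaneous iterative method for solving the multiple-sets split feasibility problem. J. Optim. Theory Appl. **166**, 844–860 (2015)
4. López, G., Martín-Márquez, V., Wang, F., Xu, H.K.: Solving the split feasibility problem without prior knowledge of matrix norms. Inverse Probl. **28**, 085004 (2012)
5. Zhao, J., Yang, Q.: A simple projection method for solving the multiple-sets split feasibility problem. Inverse Probl. Sci. Eng. **21**, 537–546 (2013)
6. Hundal, H.S.: An alternating projection that does not converge in norm. Nonlinear Anal. **57**, 35–61 (2004)
7. Bauschke, H.H., Matoušková, E., Reich, S.: Projection and proximal point methods: convergence results and counterexamples. Nonlinear Anal. **56**, 715–738 (2004)
8. Bauschke, H.H., Borwein, J.M.: On projection algorithms for solving convex feasibility problems. SIAM Rev. **38**, 367–426 (1996)
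9. Halperin, I.: The product of projection operators. Acta Sci. Math. (Szeged) **23**, 96–99 (1962)
10. Bruck, R.E.: Asymptotic convergence of nonlinear contraction semigroups in Hilbert space. J. Funct. Anal. **18**, 15–26 (1975)
11. Baillon, J.B., Bruck, R.E., Reich, S.: On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces. Houston J. Math. **4**, 1–9 (1978)
12. Okochi, H.: A note on asymptotic strong convergence of nonlinear contraction semigroups. Proc. Japan Acad. Ser. A **56**, 83–84 (1980)
13. Borodin, P.A., Kopecká, E.: Convergence of remote projections onto convex sets. Pure Appl. Funct. Anal. **8** (2023)
14. Nesterov, Y.: A method of solving a convex programming problem with convergence rate $O(1/k^2)$. Soviet Math. Dokl. **27**, 372–376 (1983)
15. Beck, A., Teboulle, M.: A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci. **2**, 183–202 (2009)
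16. Chambolle, A., Dossal, C.: On the convergence of the iterates of the "fast iterative shrinkage/thresholding algorithm". J. Optim. Theory Appl. **166**, 968–982 (2015)
17. Jang, U., Ryu, E.K.: Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof. arXiv:2510.23513 (2025)
18. Boţ, R.I., Fadili, J., Nguyen, D.K.: The iterates of Nesterov's accelerated algorithm converge in the critical regimes. arXiv:2510.22715 (2025)
19. Attouch, H., Chbani, Z., Peypouquet, J., Redont, P.: Fast convergence of inertial dynamics and algorithms with asymptotic vanishing viscosity. Math. Program. **168**, 123–175 (2018)
20. Bartz, S., Bauschke, H.H., Gao, Y., Moursi, W.M.: Strong convergence of FISTA for affinely constrained convex quadratic minimization. arXiv:2604.01636 (2026)
21. FISTA converges only weakly. Preprint, arXiv:2612.10287 (2026)
22. Passty, G.B.: Preservation of the asymptotic behavior of a nonlinear contraction semigroup by backward differencing. Houston J. Math. **7**, 103–110 (1981)
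23. Güler, O.: On the convergence of the proximal point algorithm for convex minimization. SIAM J. Control Optim. **29**, 403–419 (1991)
24. Combettes, P.L.: Quasi-Fejérian analysis of some optimization algorithms. In: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, pp. 115–152. Elsevier, Amsterdam (2001)
25. Attouch, H., Cabot, A.: Convergence rates of inertial forward–backward algorithms. SIAM J. Optim. **28**, 849–874 (2018)
26. Su, W., Boyd, S., Candès, E.J.: A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. J. Mach. Learn. Res. **17**, 1–43 (2016)
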